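\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{On the Cost of Discarding Packets\\in Timely Hybrid ARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A status updating link with hybrid ARQ (HARQ) is considered, in which updates are generated at will, encoded separately, and sent over a memoryless channel with instantaneous ACK/NACK feedback. Existing designs {\it discard} an undecoded packet once a fresher one is started. They are compared, for arbitrary codeword and incremental redundancy lengths, with policies that hold several packets in parallel HARQ processes and {\it resume} them in any order. For the fraction of time in which the {\it age-of-information} (AoI) exceeds $d$ bit durations, the largest possible gain from resuming is shown to be of order $d$: it never exceeds $d$, and for some codes a second process gains about $d/12$. For some codes, even $p$ processes lose a factor of order $d/(p^3\log d)$. For the long term average AoI, resuming is shown to gain nothing, and a closed-form condition determines when the threshold policy of Arafa, Banawan, Seddik and Poor is optimal among all policies that use its code. This depends on the feedback being binary: a link with a third feedback message is constructed on which two processes achieve a strictly smaller average AoI than one.
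\end{abstract}

\section{Introduction}

The {\it age-of-information} (AoI) measures how old the freshest update at a receiver is \cite{kaul}. When updates can be generated at will, keeping it small may require the transmitter to idle \cite{sun}. Reference \cite{abs} brings this idea to hybrid ARQ (HARQ) with general error models. It formulates a problem over codeword lengths, incremental redundancy (IR) lengths and waiting times, and finds the optimal waiting threshold for a fixed code with two decoding attempts.

Even the general problem of \cite{abs} treats one packet at a time: starting a fresh packet erases what was invested in the previous one. Practical links have several HARQ processes, which open other options. The waiting period could carry most of a backup codeword, or the IR bits of an old packet could be postponed until a fresher one has failed. Such schedules are also excluded in related works. Specifically, \cite{ceran} chooses between retransmitting and replacing a packet under a transmission budget. \cite{feng} decides when to abandon a rateless codeword on an erasure channel. \cite{ayp} combines waiting with a constant preemption cutoff, and \cite{bu} allows age-dependent preemption in slotted time. The recent works \cite{li1,li2} optimize over all causal sampling and preemption rules, the latter also for tail metrics of the AoI, but a preempted update is always cancelled.

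On the other hand, two earlier results suggest that resuming may be unnecessary. Reference \cite{lsz} shows that restarting at a fixed cutoff minimizes the expected time to the {\it first} success of a randomized algorithm, even if runs can be suspended. Reference \cite{bedewy} shows that serving the freshest packet is age-optimal for exponential service times. There are no time stamps in the former, and past service has no value in the latter. In HARQ, both matter.

In this paper, we determine how far the framework of \cite{abs} can be improved by resuming separately encoded packets. With instantaneous ACK/NACK feedback, the answer depends on the metric. For violations of an age threshold $d$, the worst-case gain is $\Theta(d)$, and any fixed number of processes can still lose $d^{1-o(1)}$ (Theorem~\ref{thm_viol}). For the average AoI there is no gain, whatever the lengths and success probabilities (Theorem~\ref{thm_avg}). This gives an exact test for when the policy of \cite{abs} cannot be improved on its code (Corollary~\ref{cor}). Finally, one more feedback message can make resuming useful for the average AoI too (Theorem~\ref{thm_flag}).

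\section{System Model and Problem Formulation}

Time is slotted, and slot $t$, the interval $[t,t+1)$, is either idle or carries one coded bit of one packet. A packet is stamped with the time at which its first bit starts, since sampling earlier cannot help. The AoI is $a(t)=t-s(t)$, where $s(t)$ is the largest stamp decoded by time $t$, and $s(0)=0$.

A {\it code family} is a set of finite strings over a countable alphabet, closed under taking prefixes, with a probability $q(\sigma)$ for each nonempty string $\sigma$. We assume that $q$ is not identically zero. The {\it history} of a packet is such a string. It has one letter per transmitted bit, recording choices such as the code used and whether decoding is attempted. A bit that brings a history to $\sigma$ ends with successful decoding with probability $q(\sigma)$, conditionally on the whole past. This reflects a memoryless channel and separate encoding and decoding of packets. The transmitter learns the outcome immediately.

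For example, the $(n,m)$ code of \cite{abs} has one string of each length up to $n+m$. Here $q$ equals $q_1$ at length $n$, $q_2$ at length $n+m$, and zero elsewhere. Different from \cite{abs}, we do not require success probabilities to be monotone.

A policy assigns slots causally and may use private randomness. A packet is {\it held} from its first bit until it is decoded or dropped, and a dropped packet gets no more bits. Let $\Pi_p$, $1\le p\le\infty$, contain the policies that never hold more than $p$ packets. A policy in $\Pi_1$ is {\it sequential} if it sends each packet in consecutive slots, as in \cite{abs}. We study
\begin{align}
\nu_p(d)&\triangleq\inf_{\Pi_p}\limsup_{H\to\infty}\frac1H\sum_{t<H}\Pp\left(a(t)\ge d\right),\\
\rho_p&\triangleq\inf_{\Pi_p}\limsup_{H\to\infty}\frac1H\sum_{t<H}\E\left[a(t)+\tfrac12\right],
\end{align}
where $d$ is a positive integer. These are the least fraction of time above $d$ and the least average AoI. Slot $t$ is {\it violating} if $a(t)\ge d$.

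A packet is {\it obsolete} if its stamp is at most $s(t)$. We may assume that obsolete packets get no bits, since the policy can idle instead and simulate their feedback. An {\it epoch} is the period between two deliveries. With the private randomness fixed, the {\it failure path} from a given time is the schedule followed if every further attempt fails.

\section{Age Violations:\\A Gain Linear in the Threshold}

Let $G_p(d)$ be the supremum of $\nu_p(d')/\nu_\infty(d')$ over all code families and all $d'\le d$ with $\nu_\infty(d')>0$.

\begin{theorem}\label{thm_viol}
Every code family satisfies $\nu_1(d)\le d\,\nu_\infty(d)$. Moreover, for $d\ge2$ and finite $p$,
\begin{align}
\frac14\left\lfloor\frac{d-1}{3}\right\rfloor&\le G_1(d)\le d,\label{eq_G1}\\
\frac{1}{10p^2}\left\lfloor\frac{d}{1+\lceil2p\ln d\rceil}\right\rfloor&\le G_p(d)\le d.\label{eq_Gp}
\end{align}
The lower bounds use at most two decoding attempts per packet, and the one in (\ref{eq_G1}) needs only two processes.
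\end{theorem}

\subsection{The Upper Bound}

The main step is that resuming cannot postpone the {\it first} violation. Start at age $a\le d$ with no packet held, and let $\tau=\min\{t:a(t)\ge d\}$. Let $U(a)$ be the supremum of $\E[\tau]$ over sequential policies.

\begin{lemma}\label{lem_mttf}
Every policy in $\Pi_\infty$ has $\E[\tau]\le U(a)$.
\end{lemma}

\begin{Proof}
We show $\E[\min(\tau,H)]\le U(a)$ for all policies and all $a$, by induction on $H$. We may assume that $H\ge1$, that $a<d$, and that the policy is deterministic. If the first slot is idle, the claim follows from $1+U(a+1)\le U(a)$.

Otherwise, let $A$ be the packet started at time $0$, and let it get $y$ bits in the first $d-a$ slots of the failure path. Draw in advance the number $T$ of these bits after which $A$ is decoded, with $T=\infty$ if they do not suffice. Put $S=\min(T,y)$. Put $a'=T$ if $T\le y$, and $a'=a+y$ otherwise. The schedule leaves the failure path only through a delivery, after which $A$ is decoded or obsolete. Hence $A$ gets at most $S$ bits before time $\tau$.

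Given $T$, delete the slots of $A$ from the schedule, and idle after the original time $\tau$. This defines a policy for the other packets. Start it at age $a'$, and let $\tau'$ be its first violation. We claim that $\tau\le S+\tau'$.

If not, the first $\tau'$ slots of the new policy all occur in the original schedule, and end by time $S+\tau'$. Suppose that they contain a delivery. When they end, the original age is at least the new one, and hence at least $d$, a contradiction. So they contain none, and $\tau'=d-a'$. If $T=\infty$, the original policy then stays on the failure path for $d-a$ slots, and $\tau=d-a=S+\tau'$. If $T\le y$, the failure path sends the $T$th bit of $A$ after at most $d-T=\tau'$ other slots. The first $d$ original slots then deliver only $A$, and $\tau\le d=S+\tau'$. Both cases are contradictions.

Since $S\ge1$, induction gives $\E[\min(\tau,H)]\le\E[S+U(a')]$. This is at most $U(a)$, because a sequential policy can begin by sending $A$ alone for up to $y$ slots.
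\end{Proof}

We now show that
\begin{align}\label{eq_sandwich}
1/U(0)\le\nu_\infty(d)\le\nu_1(d)\le d/U(0),
\end{align}
with $1/\infty=0$. This gives all upper bounds in Theorem~\ref{thm_viol}.

Take any policy and put $t_0=0$. At time $t_i$, start a fictitious age at zero, as if stamp $t_i$ had been delivered, and let $t_{i+1}$ be the time at which it reaches $d$. The true age is never smaller, so slot $t_{i+1}$ is violating. Slots spent on packets started before $t_i$ can be viewed as idle, and their feedback as private randomness. By Lemma~\ref{lem_mttf}, $t_{i+1}-t_i$ has conditional mean at most $U(0)$. The expected number of indices with $t_i<H$ is therefore at least $H/U(0)$, proving the first inequality.

For the last one, run any sequential policy as if the age were zero, and restart it after $\min(\tau,H)$ slots. Only the first $d$ slots of such a cycle can be violating, since afterwards a fictitious age below $d$ comes from an actual delivery. Thus $\nu_1(d)\le d/\E[\min(\tau,H)]$, and (\ref{eq_sandwich}) follows.

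\subsection{The Lower Bounds}

In view of Lemma~\ref{lem_mttf}, we use extra processes to {\it shorten} violations. In both examples all lengths are fixed and $\epsilon\to0$. We write $d'$ for the threshold used, and assume $n\ge2$, since otherwise the bounds are below one.

We use the following counting rule. Divide the time after the first delivery into blocks. Suppose that, given the past, the expected number of violating slots among the first $3d'$ slots of each block is at least $r$ times its expected number of non-violating slots. Summing over the blocks that start before $H$ shows that the violation fraction is at least $r/(1+r)$. Blocks are single epochs unless stated otherwise. An epoch has at most $d'$ non-violating slots.

\smallskip
{\it One process.} Let $n=\lfloor(d-1)/3\rfloor$ and $d'=3n+1$. Code $\mathsf A$ has attempts after $n$ and $n+2$ bits, which fail with conditional probabilities $\epsilon^2$ and $\epsilon^2/2$. Code $\mathsf B$ has a single attempt after $n+1$ bits, which fails with probability $\epsilon^3$.

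Consider the following cycle, which starts at age $n$. Send an $\mathsf A$ codeword, and end the cycle if it is decoded. Otherwise hold it and send a fresh $\mathsf B$ packet. If that fails too, send the two IR bits of the held packet. In either case, finish by sending fresh $\mathsf A$ codewords until one is decoded.

If $\mathsf B$ succeeds, a violation needs two further failures, so this branch contributes $O(\epsilon^6)$. With probability $\epsilon^5$ both initial packets fail. The two IR slots are then violating. With probability $1-o(1)$ the age next drops to $2n+3$, and only two more slots are violating. Cycles last at least $n$ slots, so
\begin{align}\label{eq_ex1}
\nu_2(d')\le(4+o(1))\epsilon^5/n.
\end{align}

Now take a policy in $\Pi_1$, and follow the failure path of an epoch until the age reaches $d'$. If the epoch starts at an age above $n$, at most $2n$ slots are available. They allow attempts on one packet, or on two $\mathsf A$ codewords without IR. A violation thus occurs with probability at least $\epsilon^4/2$. If the epoch starts at age $n$, the same bound holds unless one $\mathsf A$ codeword and one $\mathsf B$ packet fill all $2n+1$ slots. There are two orders:
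\begin{itemize}
\item If $\mathsf A$ is first, it is dropped when $\mathsf B$ starts. With probability $\epsilon^5$ both fail, and $n$ violating slots follow. The expected number of non-violating slots is $n+o(1)$.
\item If $\mathsf B$ is first, it succeeds with probability $1-\epsilon^3$. In that event we add the next epoch, which starts at age $n+1$, to the block. The block has a violation with probability at least $(1-\epsilon^3)\epsilon^4/2$.
\end{itemize}
The counting rule gives $\nu_1(d')\ge(1-o(1))\epsilon^5$. Together with (\ref{eq_ex1}), this proves (\ref{eq_G1}).

\smallskip
{\it Several processes.} Let $k=\lceil2p\ln d\rceil$, $n=\lfloor d/(k+1)\rfloor$ and $d'=(k+1)n$. Use the $(n,1)$ code with $q_1=1-\epsilon$ and $q_2=1/(2p)$. Note that $q_2<q_1$ here, which \cite{abs} excludes.

Starting at age $n$, send fresh codewords until one is decoded. If the first $k$ fail, interrupt to send their IR bits, freshest first, until one succeeds or all are used. Violations occur only in this event, which has probability $\epsilon^k$. If the $j$th IR bit succeeds, there have been $j$ violating slots and the age becomes $jn+j$. The next codeword adds at most $j$ more. If all IR bits fail, it adds $n$, and $n(1-q_2)^k\le1$. The mean number of IR bits is at most $2p$, so
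\begin{align}\label{eq_ex2}
\nu_\infty(d')\le(4p+1+o(1))\epsilon^k/n.
\end{align}

Now take a policy in $\Pi_p$ and an epoch opened by a delivery with stamp $s$. We may assume that it starts before time $s+d'$, since otherwise it has no non-violating slots. The delivered packet used at least $n$ slots. On the failure path, fresher packets therefore get at most $kn$ slots before $s+d'$, counting those before the epoch. If they make fewer than $k$ first attempts by then, a violation has probability at least $(\epsilon/2)^{k-1}$.

Otherwise, $k$ codewords fill all these slots, and at most $p$ of them are still held at time $s+d'$. No new codeword can be completed before $s+d'+n$. Hence $n$ violating slots occur with probability at least $\epsilon^k(1-q_2)^p\ge\epsilon^k/2$. Also, none of the $k$ codewords is dropped unfinished, so any $pn$ consecutive slots of the epoch before $s+d'$ include a first attempt. The expected number of non-violating slots is thus at most $pn+\epsilon d'$.

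The counting rule gives $\nu_p(d')\ge(1-o(1))\epsilon^k/(2p)$. With (\ref{eq_ex2}) and $2p(4p+1)\le10p^2$, this proves (\ref{eq_Gp}) and completes the proof of Theorem~\ref{thm_viol}.

\section{Average Age:\\A Lower Bound for All Schedules}

We now turn to the metric of \cite{abs}. We first describe a relative value function $h$ for sequential policies, and then extend it to states with many held packets.

For a history of length $y$ and $x\le y$, let $R_x$ be the probability that its first $x$ bits do not lead to decoding. Put $F_x=1-R_x$, $f_x=R_{x-1}-R_x$ and $M_x=\sum_{v<x}R_v$. Given $\lambda$ and $h$, define
\begin{align}
\gamma_a&\triangleq h(a+1)-h(a),\qquad D_y(u)\triangleq h(u+y)-h(u),\nonumber\\
c_x(u)&\triangleq R_x\left(u+x+\tfrac12-\lambda\right)+f_{x+1}\left(h(x+1)-h(u)\right).\nonumber
\end{align}

\begin{lemma}\label{lem_h}
There exist $\lambda$ and a concave $h:\mathbb Z_+\to\mathbb R$ with $h(0)=0$ such that:
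\begin{enumerate}
\item for each $\delta>0$, some sequential policy has average AoI at most $\lambda+\delta$;
\item $0<\gamma_0\le2\gamma_a$ and $a+\frac12-\lambda+\gamma_a\ge0$ for all $a$;
\item every history of length $y$ and every $u\in\mathbb Z_+$ satisfy
\begin{align}\label{eq_bellman}
\sum_{x<y}c_x(u)+R_yD_y(u)\ge0.
\end{align}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app_h}. Inequality (\ref{eq_bellman}) concerns a packet that is $u$ slots fresher than the receiver's. When packets are interleaved, this lead changes during transmission. The next lemma, proved in Appendix~\ref{app_key}, shows that the inequality survives arbitrary decreases of the lead, and also increases that are charged for.

\begin{lemma}\label{lem_key}
For every history of length $y$ and all $u_0,\dots,u_y\in\mathbb Z_+$,
\begin{align}
\Gamma\triangleq\sum_{x<y}c_x(u_x)+R_yD_y(u_y)+\sum_{x=1}^yxR_x[u_x-u_{x-1}]^+\ge0.\nonumber
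\end{align}
\end{lemma}

\begin{theorem}\label{thm_avg}
For every code family, $\rho_\infty=\rho_1=\lambda$, and this value is approached by sequential policies.
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem_h}, it suffices to show $\rho_\infty\ge\lambda$. For a history $\sigma$ of length $x$ with $R_x>0$, define $R_x\Psi(\sigma,u)$ as the infimum of
\begin{align}
\sum_{v=x}^{y-1}c_v(u_v)+R_yD_y(u_y)+\sum_{v=x}^yvR_v[u_v-u_{v-1}]^+\nonumber
\end{align}
over all extensions of $\sigma$, of any length $y\ge x$, and all $u_x,\dots,u_y$, where $u_{x-1}=u$. Lemma~\ref{lem_key} with $u_0=\dots=u_{x-1}=u$ shows that $\Psi$ is finite. It also shows that $\Psi=0$ for the empty history. Let $\sigma'$ extend $\sigma$ by one letter, with $q=q(\sigma')$. Then
\begin{align}
\Psi(\sigma,u)&\le D_x(u),\label{eq_p1}\\
\Psi(\sigma,u)&\le x[u'-u]^++\Psi(\sigma,u'),\label{eq_p2}\\
\Psi(\sigma,u)&\le u+x+\tfrac12-\lambda+q\left(h(x+1)-h(u)\right)\nonumber\\
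&\quad+(1-q)\Psi(\sigma',u).\label{eq_p3}
\end{align}
These follow, respectively, by stopping at $y=x$, by the triangle inequality for $[\cdot]^+$, and by continuing through $\sigma'$ with $u_x=u$. The last term is absent if $q=1$.

Fix a policy. At each time, list the started packets that are not obsolete, oldest first. Let their histories be $\sigma_1,\dots,\sigma_k$, of lengths $x_1,\dots,x_k$. Let $b_1$ be the number of bits of the last delivered packet plus the number of idle slots since its delivery. Before any delivery, $b_1$ counts all idle slots. Put $b_{j+1}=b_j+x_j$ and $\alpha=b_{k+1}$. Since $\alpha$ counts distinct slots in $[s(t),t)$, we have $\alpha\le a(t)$. Define
\begin{align}
\Phi\triangleq h(b_1)+\sum_{j=1}^k\Psi(\sigma_j,b_j).\nonumber
\end{align}
Telescoping (\ref{eq_p1}) gives, for $i\le k+1$,
\begin{align}\label{eq_tel}
h(b_1)+\sum_{j<i}\Psi(\sigma_j,b_j)\le h(b_i).
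\end{align}
We claim that in each slot the conditional expected change of $\Phi$ is at least $\lambda-\frac12-\alpha$.

An idle slot raises every $b_j$ by one. By (\ref{eq_p2}), the change is at least $\gamma_{b_1}-\sum_jx_j$, and Lemma~\ref{lem_h} gives the claim.

Suppose now that packet $i$ is served. A new packet is first appended with the empty history, which leaves $\Phi$ unchanged. For $j>i$, $b_j$ becomes $b_j+1$ after a failure and $b_j+1-b_i$ after a success. By (\ref{eq_p2}), the $j$th term falls by at most $x_j$. Among the remaining terms, a failure only replaces $\sigma_i$ by its extension. A success replaces all of them by $h(x_i+1)$. By (\ref{eq_tel}) and (\ref{eq_p3}), their expected change is at least $\lambda-\frac12-b_i-x_i$. Since $\alpha=b_i+\sum_{j\ge i}x_j$, the claim follows.

Initially $\Phi=0$, and (\ref{eq_tel}) gives $\Phi\le h(\alpha)\le\gamma_0a(t)$. Summing the claim,
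\begin{align}
\sum_{t<H}\E\left[a(t)+\tfrac12\right]\ge\lambda H-\gamma_0\E[a(H)].\nonumber
\end{align}
If the average AoI is finite, $\E[a(H)]$ is bounded along a subsequence. The average is therefore at least $\lambda$.
\end{Proof}

Theorem~\ref{thm_avg} extends to real-valued waiting times, as used in \cite{abs}. Round the starting time of each bit up to a multiple of $1/K$. Bits still do not overlap, stamps do not decrease, and deliveries are delayed by less than $1/K$. The average AoI thus grows by at most $1/K$. Now apply the theorem to the family in which each bit is split into $K$ letters, replace unfinished bits by idling, and let $K\to\infty$.

\section{When Can the Average Be Improved: Examples}

Consider first the $(n,m)$ code with $0<q_1<1$ and real-valued waiting times, and let
\begin{align}
\mu=\frac{n+m(1-q_1)}{q_1+q_2-q_1q_2}.\nonumber
\end{align}
The policy of \cite[Lemma~1, Theorem~1]{abs} always sends the IR bits after a first NACK. After an ACK, it waits until the age is at least $\theta=\lambda^*-\mu$. Here $\lambda^*$ is its average AoI, which is given there in closed form, and $\theta\le n+m$.

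\begin{corollary}\label{cor}
This policy minimizes the average AoI over all policies that use the $(n,m)$ code, with any number of processes, if and only if
\begin{align}\label{eq_cond}
\int_n^{2n}[t-\theta]^+dt\ge q_1\left(n\mu+\tfrac12\left([\theta-n]^+\right)^2\right).
\end{align}
\end{corollary}

The proof is in Appendix~\ref{app_cor}. When (\ref{eq_cond}) fails, the policy is improved by sending one codeword without IR right after each first-attempt success.

In our model, the transmitter learns nothing about an undecoded packet except that it is undecoded. Theorem~\ref{thm_avg} needs this. Suppose that the receiver can also send a FLAG, reporting that a packet's decoding prospects have changed. Packets remain independent and identically distributed.

\begin{theorem}\label{thm_flag}
There is a link with instantaneous ACK, NACK and FLAG feedback on which $\rho_2<\rho_1$.
\end{theorem}

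The proof is in Appendix~\ref{app_flag}. It constructs two flagged packets, neither of which is worth completing alone. Delivering the older one lowers the age so much that the other fits into time that would have been spent waiting.

\section{Conclusion}

The rule of discarding a packet when a fresher one starts has been examined for HARQ with instantaneous ACK/NACK feedback. Its worst-case cost for violations of an age threshold $d$ has been shown to be of order $d$. It has been shown to cost nothing for the average AoI, a property that can fail with a third feedback message. For fixed $p\ge2$, the bounds on $G_p(d)$ differ by a factor of order $\log d$. This gap, and the dependence on $p$, remain open.

\appendix

\subsection{Proof of Lemma~\ref{lem_h}}\label{app_h}

We use the vanishing discount method \cite{sennott}. Concavity in the age was observed for a related model in \cite{bu}, and the quantity $L$ below is from \cite{lsz}.

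Suppose that packets are sent back to back under one fixed rule, each using a bounded number $S$ of slots and succeeding with probability $F$. Let $Z$ be the expectation of $S$ restricted to failure. The epoch length $X$ and the delivered age $Y$ satisfy $\E[X]=\E[S]/F$, $\E[Y]=(\E[S]-Z)/F$ and $F\E[X^2]=\E[S^2]+2Z\E[X]$. As in \cite{ayp}, the average AoI is
\begin{align}\label{eq_zw}
\E[Y]+\frac{\E[X^2]}{2\E[X]}=\frac{\E[S]}{F}+\frac{\E[S^2]}{2\E[S]}.
\end{align}

Let $L\ge1$ be the infimum of $M_y/F_y$ over all histories. Choose a history whose ratio $\mu$ is close to $L$ and is no larger than the ratio of any of its prefixes. For this history,
\begin{align}
\tfrac12\E[S^2]\le\sum_{x<y}(M_y-M_x)\le\mu\sum_{x<y}(F_y-F_x)\le\mu M_y.\nonumber
\end{align}
Since $\E[S]=M_y$, repeating it gives average AoI at most $2\mu$.

For $\beta\in(0,1)$, let $V(a)$ be the infimum of $\E[\sum_t\beta^t(a(t)+\frac12)]$ over sequential policies started at age $a$ with no packet held. Discounted averages are asymptotically bounded by time averages, so $\limsup_{\beta\to1}(1-\beta)V(1)\le2L$.

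For a fixed map from feedback to actions, the discounted cost is affine in $a$. Its slope is $\kappa=\E[\sum_{t<X}\beta^t]$, where $X$ is the first decoding time. Hence $V$ is concave. Let $N$ be independent, with $\Pp(N>t)=\beta^t$. Given $N$ and its private randomness, the policy follows a fixed list of idle slots and histories until time $\min(X,N)$. Each history has $M\ge LF$. Weighting by the probability of reaching it,
\begin{align}
\kappa=\E[\min(X,N)]\ge L\,\Pp(X\le N)\ge L\left(1-(1-\beta)\kappa\right).\nonumber
\end{align}
All increments of $V$ are thus at least $L/(1+(1-\beta)L)$.

A packet started at age zero is obsolete, so $V(0)=\frac12+\beta V(1)$. Therefore $C\triangleq V(1)-V(0)=(1-\beta)V(1)-\frac12$ stays bounded. Along some sequence $\beta\to1$, $(1-\beta)V(0)$ converges to some $\lambda\le2L$, and $V-V(0)$ converges pointwise to a concave $h$. It satisfies $L\le\gamma_a\le\gamma_0\le2L$.

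Idling for one slot gives $V(a)\le a+\frac12+\beta V(a+1)$, whose limit completes part 2. Sending one history gives
\begin{align}
V(u)\le&\sum_{x<y}\beta^x\left(R_x\left(u+x+\tfrac12\right)+\beta f_{x+1}V(x+1)\right)\nonumber\\
&+\beta^yR_yV(u+y).\nonumber
\end{align}
The coefficients of $V$ on the right sum to $1-(1-\beta)\sum_{x<y}\beta^xR_x$. Subtracting $V(0)$ and taking the limit gives part 3.

For part 1, extend $V$ to states $\xi$ that consist of the age and the history in service. Dropping is allowed, so $0\le V(\xi)\le V(0)+Ca$. By the discounted optimality equation, some stationary policy has $a+\frac12+\beta\E[V(\xi')]\le V(\xi)+\delta$ in every state, where $\xi'$ is the next state. Summing over time bounds its average AoI by
\begin{align}
\frac{(1-\beta)(V(0)+C/2)+\delta}{1-(1-\beta)C}.\nonumber
\end{align}
This tends to $\lambda+\delta$, and $\delta>0$ is arbitrary.

\subsection{Proof of Lemma~\ref{lem_key}}\label{app_key}

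{\it Step 1: removing increases.} Using $R_x=(x+1)R_{x+1}-xR_x+(x+1)f_{x+1}$ and summing by parts, $\Gamma$ equals a constant plus
\begin{align}
&\sum_{x<y}f_{x+1}\left((x+1)u_x-h(u_x)\right)+R_y\left(yu_y+D_y(u_y)\right)\nonumber\\
&\quad+\sum_{x=1}^yxR_x[u_{x-1}-u_x]^+.\label{eq_second}
\end{align}
In this form only decreases are charged. Suppose that $k=u_{x-1}<u_x$.

If $\gamma_k\ge x$, add one to each entry of the maximal run that ends at index $x-1$ and has entries at most $k$. The term of such an index $v$ changes by $f_{v+1}(v+1-\gamma_{u_v})\le0$.

If $\gamma_k<x$, subtract one from each entry of the maximal run that starts at index $x$ and has entries above $k$. The term of such an index $v<y$ changes by $f_{v+1}(\gamma_{u_v-1}-v-1)\le0$. If the run includes $y$, the terminal term changes by $R_y(\gamma_{u_y-1}-y-\gamma_{u_y+y-1})\le0$.

Neither operation enlarges any decrease, and each lowers $\sum_x[u_x-u_{x-1}]^+$ by one. We may therefore assume that $u_0\ge\dots\ge u_y$.

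\smallskip
{\it Step 2: nonincreasing sequences.} Let $\Gamma(w)$ be the value for the constant sequence $w$, which is non-negative by (\ref{eq_bellman}). Put $w=u_y$, and let $x_k$ be the number of entries above $k$. Since $c_x(k+1)-c_x(k)=R_x-f_{x+1}\gamma_k$,
\begin{align}\label{eq_levels}
\Gamma=\Gamma(w)+\sum_{k=w}^{u_0-1}\left(M_{x_k}-\gamma_kF_{x_k}\right).
\end{align}
Let $\mu=\min_{1\le x\le y}M_x/F_x$, with $\mu=\infty$ if $F_y=0$. If $\mu\ge\gamma_0$, all terms in (\ref{eq_levels}) are non-negative. Assume then that $\mu<\gamma_0$, with the minimum attained at $x=z$.

Suppose first that $z=y$. The $k$th term is at least $(\mu-\gamma_k)F_{x_k}$. This is non-negative if $\gamma_k\le\mu$, and at least $M_y-\gamma_kF_y$ otherwise. By concavity, the indices of the second kind form an interval $w\le k<w'$, possibly empty. As $D_y$ is nonincreasing,
\begin{align}
\Gamma\ge\Gamma(w)+\sum_{k=w}^{w'-1}(M_y-\gamma_kF_y)\ge\Gamma(w')\ge0.\nonumber
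\end{align}

Now let $z<y$. Write $\Gamma_x$ for the value of the prefix of length $x$ with $u_0,\dots,u_x$. The previous case gives $\Gamma_z\ge0$, so it remains to show $\Gamma_y\ge\Gamma_z$. Put $P(a)=a+\frac12-\lambda+\gamma_a$. We first prove that
\begin{align}\label{eq_price}
h(a)-h(z)\le\mu P(a),\qquad a\ge z.
\end{align}
Inequality (\ref{eq_bellman}) for the prefix of length $z$ reads
\begin{align}
h(a)\le&\;M_z(a-\lambda)+\sum_{v<z}\left(v+\tfrac12\right)R_v\nonumber\\
&+\sum_{v=1}^zf_vh(v)+R_zh(a+z).\nonumber
\end{align}
The first sum is at most $zM_z/2$, because $R_v$ is nonincreasing. Concavity gives $h(v)\le h(z)-(z-v)\gamma_a$ and $h(a+z)\le h(a)+z\gamma_a$. Also, $\sum_{v=1}^zf_v(z-v)=z-M_z$. Substituting and dividing by $F_z$,
\begin{align}
h(a)-h(z)\le\mu(a-\lambda+\gamma_a)+z\left(\mu/2-\gamma_a\right).\nonumber
\end{align}
The last term is negative, since $\mu<\gamma_0\le2\gamma_a$. This proves (\ref{eq_price}).

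For $z\le x<y$, let $B_x=h(u_x+x+1)-h(x+1)$. These numbers are non-negative and nonincreasing. By concavity and (\ref{eq_price}), $B_x\le h(u_x+x)-h(z)\le\mu P(u_x+x)$. Using $D_{x+1}(u_{x+1})\ge D_{x+1}(u_x)$,
\begin{align}
\Gamma_{x+1}-\Gamma_x&\ge R_xP(u_x+x)-f_{x+1}B_x\nonumber\\
&\ge B_x\left(R_x/\mu-f_{x+1}\right).\nonumber
\end{align}
The partial sums of $R_x/\mu-f_{x+1}$, starting from $z$, equal $M_{x+1}/\mu-F_{x+1}\ge0$. Summation by parts gives $\Gamma_y\ge\Gamma_z$.

\subsection{Proof of Corollary~\ref{cor}}\label{app_cor}

Let $g(t)=\mu t-\frac12([\theta-t]^+)^2$. Charge time at age $t$ at the {\it price} $t-\lambda^*+g'(t)=[t-\theta]^+$, and credit each delivery with the drop in $g(a)$ that it causes. The resulting {\it net cost} up to time $H$ equals $\int_0^H(a(t)-\lambda^*)dt+g(a(H))-g(0)$. By Theorem~\ref{thm_avg}, we need only compare sequential policies.

Suppose that full packets are sent from age $u$ until a delivery. This takes mean time $\mu$, so its expected net cost is $\mu u-g(u)$ plus a constant. The constant is zero, since the policy of \cite{abs} waits at zero price, starts at ages $u\ge\theta$, and has average $\lambda^*$. After a failed packet the age is at least $n+m\ge\theta$. Hence a single full packet has expected net cost $\mu u-g(u)\ge0$. A packet sent without IR has expected net cost
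\begin{align}
e(u)=\int_u^{u+n}[t-\theta]^+dt-q_1\left(g(u+n)-g(n)\right).\nonumber
\end{align}
Idling and unfinished transmissions only add non-negative prices.

Condition (\ref{eq_cond}) is equivalent to $e(n)\ge0$: the two coincide if $\theta\le2n$, and both fail otherwise. If $e(n)<0$, sending a packet without IR after each delivery with age $n$ gives a negative net cost at a positive rate.

If $e(n)\ge0$, then $e(u)\ge0$ for all $u\ge n$. Indeed, if $\theta>n$, then $e$ is convex with $e(0)=0$. If $\theta\le n$, then $e(u)=(n-q_1\mu)u+n(n/2-\theta)$ for $u\ge n$, and $\theta\ge n/2$ by (\ref{eq_zw}). After time $n$ the age is always at least $n$, so no sequential policy improves on $\lambda^*$.

\subsection{Proof of Theorem~\ref{thm_flag}}\label{app_flag}

Fix a large integer $k$, and then a small $\eta>0$. A packet is flagged {\it early}, after its first bit, with probability $\eta$. If it is not, it is flagged {\it late}, after its $k$th bit, with probability $\eta$. An unflagged packet is decoded after exactly $4k$ bits. A flagged packet has only one attempt, after bit $k+1$. It succeeds with probability $1/8$ if the flag was early, and $0.18/k$ if it was late.

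The {\it base} policy never waits and drops flagged packets at once. Let $\mu$ and $\theta$ be the two terms on the right of (\ref{eq_zw}) for this policy, so that its average AoI is $\mu+\theta$. We have $\theta\le2k$, and $(\mu,\theta)\to(4k,2k)$ as $\eta\to0$. We use the accounting of Appendix~\ref{app_cor}, with the price of a slot at age $v$ equal to $v+\frac12-\mu-\theta+g(v+1)-g(v)$.

\smallskip
{\it One process.} Let $g$ have increments $\mu+[\theta-v-\frac12]^++\mathbf 1\{v<4k\}$. The price is $[v+\frac12-\theta]^++\mathbf 1\{v<4k\}$, which is non-negative and nondecreasing. Since $g$ is concave, pausing a packet cannot reduce its net cost.

Consider a packet started at age $u$. The slots used while it is unflagged have expected net cost at least $\mathbf 1\{u<4k\}$. This is clear if the policy would drop it before $4k$ bits. Otherwise, the expected price is at least $u\E[S]+\mathbf 1\{u<4k\}$, and the expected credit is $F\mu u=u\E[S]$.

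For $u\ge4k$, the expected net cost of completing a flagged packet is affine in $u$. Its slope is $k-\mu/8$ or $1-0.18\mu/k$, and both are positive. At $u=4k$, a success earns $g(5k+1)-g(k+1)=16.5k^2+O(k)$. The net costs for early and late flags are then
\begin{align}
2.5k^2-\tfrac{16.5}{8}k^2+O(k)\quad\text{and}\quad3k-2.97k+O(1),\nonumber
\end{align}
which are positive. For $u<4k$, a flagged packet earns $O(k^2)$, and a flag has probability at most $2\eta$. For small $\eta$, the unit cost found above covers this. Every packet thus has non-negative expected net cost, and $\rho_1\ge\mu+\theta$.

\smallskip
{\it Two processes.} Remove the indicator from the increments of $g$. A base transmission started at an age of at least $\theta-\frac12$ now has zero expected net cost, and idling below that age is free.

Modify the base policy in one situation: a packet $A$, started at age $4k$, is flagged late, and the next packet $B$ is flagged early. Then send the last bit of $A$. If it succeeds, send the remaining $k$ bits of $B$. Afterwards, idle while the price is zero and return to the base policy.

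The last bit of $A$ has price $3k+O(1)$. Its success lowers the age to $k+2$ and earns $16.5k^2+O(k)$. The bits of $B$ are then sent at ages $k+2,\dots,2k+1$, at total price $O(1)$. With probability $1/8$, they earn $g(2k+2)-g(k+2)\ge4k^2$. The expected net cost of the modification is at most
\begin{align}
3k-\frac{0.18}{k}\left(16.5k^2+0.5k^2\right)+O(1)=-0.06k+O(1)<0.\nonumber
\end{align}
The situation occurs at a positive rate, since every unflagged delivery leaves age $4k$. Hence $\rho_2<\mu+\theta\le\rho_1$.

\begin{thebibliography}{12}

\bibitem{kaul} S.~Kaul, R.~D. Yates, and M.~Gruteser. Real-time status: How often should one update? In {\it Proc. IEEE Infocom}, 2012.

\bibitem{sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff. Update or wait: How to keep your data fresh. {\it IEEE Trans. Inf. Theory}, 63(11):7492--7508, 2017.

\bibitem{abs} A.~Arafa, K.~Banawan, K.~G. Seddik, and H.~V. Poor. On timely channel coding with hybrid ARQ. In {\it Proc. IEEE Globecom}, 2019. arXiv:1905.03238.

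\bibitem{ceran} E.~T. Ceran, D.~G\"und\"uz, and A.~Gy\"orgy. Average age of information with hybrid ARQ under a resource constraint. In {\it Proc. IEEE WCNC}, 2018. arXiv:1710.04971.

\bibitem{feng} S.~Feng and J.~Yang. Age-optimal transmission of rateless codes in an erasure channel. In {\it Proc. IEEE ICC}, 2019.

\bibitem{ayp} A.~Arafa, R.~D. Yates, and H.~V. Poor. Timely cloud computing: Preemption and waiting. In {\it Proc. Allerton}, 2019. arXiv:1907.05408.

\bibitem{bu} S.~Banerjee and S.~Ulukus. When to preempt in a status update system? In {\it Proc. IEEE ISIT}, 2024. arXiv:2402.00845.

\bibitem{li1} A.~Li, Y.~\.Ince, and E.~Uysal. Taming the heavy tail: Age-optimal preemption. In {\it Proc. IEEE ISIT}, 2026. arXiv:2601.16624.

\bibitem{li2} A.~Li, Y.~\.Ince, and E.~Uysal. Optimal preemption: Guaranteeing information freshness in mean age and beyond. arXiv:2611.26378, 2026.

\bibitem{lsz} M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. {\it Inf. Process. Lett.}, 47(4):173--180, 1993.

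\bibitem{bedewy} A.~M. Bedewy, Y.~Sun, and N.~B. Shroff. Minimizing the age of information through queues. {\it IEEE Trans. Inf. Theory}, 65(8):5215--5232, 2019.

\bibitem{sennott} L.~I. Sennott. Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. {\it Oper. Res.}, 37(4):626--633, 1989.

\end{thebibliography}

\end{document}
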